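# Minibatch Sinkhorn Flows Miss the Target: A Sharp $\log\log n/\log n$ Rate via Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models trained with the Sinkhorn divergence come with an identifiability guarantee: the target is the only minimizer of the loss, and the only distribution whose velocity field vanishes identically. Training, however, solves transport problems between minibatches of size $n$. An independent second model batch keeps the target exactly stationary, and the loss is biased by only $O(1/n)$, so one might expect the guarantee to survive. We show that it does not. For the quadratic cost, every batch size and every regularization, there are smooth, nearly mutually singular distributions whose expected minibatch field is identically zero. Our main result concerns fixed positive regularization and *any* target with a density on a compact domain. For large $n$, the target is not a local minimizer, and every local minimizer lies at Wasserstein distance of exact order $\log\log n/\log n$ from it. Adding an energy distance of weight $n^{-1+\eta}$ restores identifiability, whereas weight $n^{-1-\eta}$ does not make the target a local minimizer.

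## 1 Introduction

Entropic optimal transport is a standard training signal for generative models (Genevay et al., 2018; Salimans et al., 2018). Recent one-step generators move their samples along the Wasserstein gradient of the Sinkhorn divergence (Han et al., 2026; He et al., 2026). The theoretical case for this choice is *identifiability*: the training signal disappears only when the model equals the target.

That case is made for transport between the full distributions. An implementation couples a model batch to a data batch and subtracts the effect of coupling it to another model batch. The resulting objective goes back to the minibatch energy distance of Salimans et al. (2018), which was proposed as a distance between distributions. Averaging over training steps removes its noise but not its dependence on the batch size. We therefore ask: *does the minibatch objective identify the target, and if not, how far away does it place the model?*

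We answer both parts for the quadratic cost. No batch size makes the expected field identifiable (Thm. 3.1), and the loss takes negative values outside two degenerate cases (Thm. 3.2). The failure is not confined to specially built examples. For every compactly supported target with a density, all local minimizers have error of order $\log\log n/\log n$ (Thm. 3.3). Accuracy $\delta$ thus requires batches of size $\exp(\Theta(\delta^{-1}\log\delta^{-1}))$, even with unlimited data and exact optimization. Finally, we determine how much of an energy-distance penalty repairs the objective (Thm. 3.4).

## 2 Background: Minibatch Sinkhorn Flows

For $\varepsilon\ge0$ and distributions on $\mathbb R^d$ with finite second moments, let

$$\mathrm{OT}_\varepsilon(q,p)=\min_{\pi\in\Pi(q,p)}\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,q\otimes p).$$

Given a target $p$, the Sinkhorn divergence of a model $q$ is

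$$S(q)=\mathrm{OT}_\varepsilon(q,p)-\tfrac12\mathrm{OT}_\varepsilon(q,q)-\tfrac12\mathrm{OT}_\varepsilon(p,p).$$

For $\varepsilon>0$ and on a compact domain, $S$ is convex, nonnegative, and zero only at $p$ (Feydy et al., 2019, Thm. 1). In particular, $p$ is its only local minimizer.

Now draw $X_1,\dots,X_n\sim q$ and $Y_1,\dots,Y_n\sim p$, all independent, also when $q=p$. Let $U_n(q,p)$ be the expectation of $\mathrm{OT}_\varepsilon$ between the two empirical measures, and let $(\pi_{ij})$ be the optimal plan. The *minibatch loss* and the *minibatch field* are

$$D_n(q)=U_n(q,p)-\tfrac12U_n(q,q)-\tfrac12U_n(p,p),$$

$$V^n_{q,p}=b_{q,p}-b_{q,q},\qquad b_{q,p}(x)=\mathbb E\Big[n\sum_j\pi_{1j}Y_j\ \Big|\ X_1=x\Big].$$

The field is the mean of the two-batch velocity estimator. By the envelope theorem, it equals $-\nabla\frac{\delta D_n}{\delta q}$. We call it *identifiable* if $V^n_{q,p}\equiv0$ implies $q=p$.

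## 3 Identifiability at a Finite Batch Size

We first give two obstructions that need no asymptotics in $n$ (Sec. 3.1). We then locate the minimizers for general targets (Sec. 3.2) and repair the loss (Sec. 3.3). All proofs are in App. B.

### 3.1 Spurious Zeros and Negative Values

**Theorem 3.1.** *Let $n,d\ge1$, $\varepsilon\ge0$ and $\eta>0$. There are $p,q$ with everywhere positive Schwartz densities and total variation distance at least $1-\eta$ such that $V^n_{q,p}\equiv0$ on $\mathbb R^d$ and $D_n(q)=0$.*

Translating a batch does not change the optimal plan. The field therefore sees only the mean of $p$ and the law of a centered batch, and these do not determine $p$.

**Theorem 3.2.** *The loss $D_n(q)$ is nonnegative for all finitely supported $p,q$ on $\mathbb R^d$ if and only if $n=1$ or $(d,\varepsilon)=(1,0)$.*

The examples behind these theorems are special, and those of Thm. 3.1 differ only at scales of order $1/n$ or less. We next show that a much larger error occurs for ordinary targets.

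### 3.2 The Distance from Minimizers to the Target

Fix a compact set $\Omega\subset\mathbb R^d$, and let the model range over all of $\mathcal P(\Omega)$.

**Definition 3.1.** A model $q$ is *critical* for a loss if the derivative of the loss at $q$ in the direction $r-q$ is nonnegative for every $r\in\mathcal P(\Omega)$. It is a *local minimizer* if it minimizes the loss over a total variation neighborhood in $\mathcal P(\Omega)$.

This includes Wasserstein local minimizers and global minimizers. The latter exist by compactness. Local minimizers of $D_n$ are critical, as is any $q$ with $V^n_{q,p}\equiv0$. The target is also critical, since all directional derivatives of $D_n$ vanish at $p$ by the symmetry of $U_n$.

**Theorem 3.3.** *Let $\varepsilon>0$, let $p\in\mathcal P(\Omega)$ be absolutely continuous, and set $\ell_n=\log\log n/\log n$. There are $c,C>0$, depending only on $(\Omega,\varepsilon,p)$, such that for all large $n$:*

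*(a) every critical point $q$ of $D_n$ satisfies $W_1(q,p)\le C\ell_n$;*

*(b) every local minimizer $q$ of $D_n$ satisfies $W_1(q,p)\ge c\,\ell_n$;*

*(c) $\min_{\mathcal P(\Omega)}D_n=-n^{-1-o(1)}$.*

The mechanism is a competition between two statistics in the feature space of the normalized Gibbs kernel. The population loss penalizes a mismatch of feature *means*. The $1/n$ correction rewards a mismatch of feature *covariances*. A reweighting of $q$ that preserves $O(1/\ell_n)$ weighted moments fixes the mean to within $O(n^{-2})$. It can still move the covariance, because the normalizing factor has complex poles and is poorly approximated by polynomials. To escape this negative curvature, $q$ must concentrate where a polynomial of degree $O(1/\ell_n)$ nearly vanishes. This keeps it at distance $c\ell_n$ from a density.

### 3.3 Restoring Identifiability

For a signed measure $\tau$ of mass zero, let $\mathcal E(\tau)=-\iint|x-y|\,d\tau\,d\tau$. Then $\mathcal E(q-p)$ is the energy distance (Székely & Rizzo, 2013). Its velocity field has an unbiased estimator from the batches already drawn.

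**Theorem 3.4.** *Let $\varepsilon,\eta>0$, $p\in\mathcal P(\Omega)$, and $L(q)=D_n(q)+\lambda\,\mathcal E(q-p)$. For all large $n$:*

*(a) if $\lambda\ge n^{-1+\eta}$, then $L$ is strictly convex on $\mathcal P(\Omega)$ and $p$ is its only critical point, so its velocity field is identifiable on $\mathcal P(\Omega)$;*

*(b) if $0\le\lambda\le n^{-1-\eta}$ and $p$ is absolutely continuous, then $p$ is not a local minimizer of $L$.*

**Table 1: Overview for a target with a density, fixed $\varepsilon>0$ and large $n$.**

| Loss | Is $p$ a local minimizer? | Minimum value | $W_1$ error of local minimizers |
|---|---|---|---|
| $S$ | yes | $0$ | $0$ |
| $D_n$ | no | $-n^{-1-o(1)}$ | $\Theta(\log\log n/\log n)$ |
| $D_n+n^{-1+\eta}\mathcal E$ | yes | $0$ | $0$ |

## 4 Related Work

**Population Identifiability.** Feydy et al. (2019) proved that the Sinkhorn divergence is convex and definite, and Han et al. (2026) proved identifiability of its Euclidean velocity field. Nurgulan et al. (2026) showed that zero velocity is equivalent to a linear kernel equation for $p-q$, weighted by the self-transport scaling. Lem. B.4(b) is an approximate version of that equation for minibatch critical points. Population flows can fail to converge from singular initial laws (Hardion & Lacombe, 2026), but in that setting the target remains the minimizer.

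**Minibatch Transport Losses.** Bellemare et al. (2017) showed that the sample Wasserstein loss, without debiasing, can have the wrong minimizer, and proposed the energy distance instead. Salimans et al. (2018) introduced the debiased construction studied here, with a learned cosine cost. The closest work is that of Fatras et al. (2021), who analyze debiased minibatch losses and observe on a small example that they can be negative. Thm. 3.2 gives a classification for the quadratic cost. More recently, Boïté et al. (2026) studied convergence of the expected batch plan, and Jeon et al. (2026) bounded the mean squared error of the batch field from below. To our knowledge, neither identifiability of the expected field nor the order of the error of the minimizers was known.

**Expansions and Moment Methods.** The $O(1/n)$ bias of entropic costs is known (del Barrio et al., 2023), as is their second-order calculus (Goldfeld et al., 2024; Lavenant et al., 2024). We rederive the uniform version we need by the implicit function method of Carlier & Laborde (2020). Our upper bound uses the moment comparison that gives the same rate in Gaussian deconvolution (Wu & Yang, 2020). The lower bound is reminiscent of the small supports of nonparametric maximum likelihood estimators (Polyanskiy & Wu, 2020), but it rests on second-order optimality.

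## 5 Conclusion

An independent second batch makes the target stationary for minibatch Sinkhorn training, but it does not make the target a minimizer. The error of the minimizers decays only as $\log\log n/\log n$, and a vanishing energy-distance penalty removes it.

Our results assume exactly solved batch problems, the quadratic cost and an unrestricted model. The constants in Thm. 3.3 are not uniform as $\varepsilon\to0$. The examples of Thm. 3.1 have unbounded support. For $\varepsilon>0$ and large $n$, we do not decide whether the field can vanish on all of $\mathbb R^d$ for distinct compactly supported laws, although Thm. 3.3(a) bounds the error of any such model.

# Appendix

App. A fixes notation and recalls standard facts. App. B proves the four theorems in order.

## A Notation

Define

$$\Phi(\mu,\nu)=\max_{\pi\in\Pi(\mu,\nu)}\int x\cdot y\,d\pi-\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).$$

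Then $\mathrm{OT}_\varepsilon=\frac12\int|x|^2d\mu+\frac12\int|y|^2d\nu-\Phi$. The second moments cancel in $S$ and $D_n$, so we may replace $\mathrm{OT}_\varepsilon$ by $-\Phi$ in both.

The remaining notation is for Apps. B.3 and B.4. There we rescale space so that $\varepsilon=1$, and fix a closed ball $\mathbb B\supset\Omega$ centered at $0$. Constants $c,C$ may depend on $\mathbb B$ and $p$. We write $a=\tilde O(b)$ if $|a|\le C_\eta n^\eta b$ for every $\eta>0$, uniformly in the models and points concerned. Throughout, $n$ is large.

**Kernel norm.** For a signed measure $\gamma$ on $\mathbb B$, put

$$K\gamma(y)=\int e^{x\cdot y}d\gamma(x),\qquad \|\gamma\|_K^2=\int K\gamma\,d\gamma=\sum_{\beta\in\mathbb N^d}\frac1{\beta!}\Big(\int x^\beta d\gamma\Big)^2.$$

On $\mathbb B$ we have $|K\gamma|\le C\|\gamma\|_K\le C'|\gamma|(\mathbb B)$.

**Duality.** For $\mu,\nu\in\mathcal P(\mathbb B)$, the value $\Phi(\mu,\nu)$ is the minimum over $u,v\in C(\mathbb B)$ of

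$$J(u,v;\mu,\nu)=-\int u\,d\mu-\int v\,d\nu+\iint e^{u(x)+v(y)+x\cdot y}d\mu\,d\nu-1 .$$

Let $R_\mu u=-\log K(e^u\mu)$. An *optimal pair* solves $v=R_\mu u$ and $u=R_\nu v$ on $\mathbb B$. It is unique up to $(u+a,v-a)$, and $-u$ is the first variation of $\Phi$ in $\mu$ (Feydy et al., 2019). The map $R_\mu$ is $1$-Lipschitz in the supremum norm. It contracts the oscillation seminorm $\operatorname{osc}f=\max f-\min f$ by a factor $\theta<1$ depending only on $\mathbb B$ (Birkhoff, 1957).

**Normalized kernels.** For an optimal pair, $\kappa_{\mu\nu}(x,y)=e^{u(x)+v(y)+x\cdot y}$ integrates to one in each variable. Since $u,v$ are uniformly Lipschitz, $c_0\le\kappa_{\mu\nu}\le C$ for some $c_0\in(0,1)$.

Let $T_{\mu\nu}:L^2(\nu)\to L^2(\mu)$ have kernel $\kappa_{\mu\nu}-1$. It annihilates constants and acts on mean-zero functions as the nonnegative kernel $\kappa_{\mu\nu}-c_0$. Hence $\|T_{\mu\nu}\|\le\rho:=1-c_0$, and

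$$B(\mu,\nu):=\sum_{j\ge1}\operatorname{tr}\big[(T_{\mu\nu}^*T_{\mu\nu})^j\big]\le C .$$

Finally, let $w_\mu=R_\mu w_\mu$ be the symmetric potential and $\alpha_\mu=e^{w_\mu}$. Then $K(\alpha_\mu\mu)=1/\alpha_\mu$, $\|\alpha_\mu\mu\|_K=1$ and $c\le\alpha_\mu\le C$ on $\mathbb B$. We abbreviate $\alpha=\alpha_p$ and $\kappa=\kappa_{pp}$.

## B Proofs

### B.1 Proof of Theorem 3.1

We use spectral gaps, a device known from non-uniqueness results for higher-order autocorrelations (Chazan & Weiss, 1970; Jaming & Kolountzakis, 2003).

Let $g>0$ be a Schwartz probability density with $\hat g$ supported in the unit ball. For example, square a real band-limited Schwartz function, convolve with a Gaussian, and normalize. Let $h(t)=\sum_kh_ke^{ikt}$ be smooth, positive and $2\pi$-periodic, with $h_0=1$ and $\frac1{2\pi}\int_0^\pi h>1-\eta/2$. For $\omega>n$, set

$$p_s(y)=g(y)\,h(\omega y_1+s),\qquad\text{so that}\qquad \hat p_s(\xi)=\sum_kh_ke^{iks}\,\hat g(\xi-k\omega e_1).$$

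Near $0$ we have $\hat p_s=\hat g$. Thus $p_s$ is a probability density whose moments do not depend on $s$.

Suppose $\xi_1+\dots+\xi_n=0$, and expand $\prod_j\hat p_s(\xi_j)$. The term indexed by $(k_1,\dots,k_n)$ vanishes unless $|\xi_j-k_j\omega e_1|\le1$ for all $j$. Summing these conditions gives $\omega|\sum_jk_j|\le n$, so $\sum_jk_j=0$. The product is therefore independent of $s$. These products determine the characteristic function of the centered batch $(Y_j-\bar Y)_j$, so its law is independent of $s$.

Translating all $Y_j$ changes the cost matrix by a row term and a column term, which leaves the optimal plan unchanged. For $\varepsilon=0$ the plan is almost surely unique here. Hence $n\sum_j\pi_{1j}Y_j$ is $\bar Y$ plus a function of $X$ and the centered batch. Likewise, the batch cost is $\frac12|\bar X-\bar Y|^2$ plus a function of the centered batches.

It follows that $b_{p_t,p_s}$ and $U_n(p_t,p_s)$ do not depend on $s$. With $p=p_0$ and $q=p_\pi$, we get $V^n_{q,p}\equiv0$ and, by symmetry of $U_n$, $D_n(q)=0$.

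Let $A=\{y:\omega y_1\in(0,\pi)\bmod2\pi\}$. For large $\omega$, periodic averaging gives $p(A)>1-\eta/2$ and $q(A)<\eta/2$. ∎

### B.2 Proof of Theorem 3.2

($\Leftarrow$) If $n=1$, then $D_n=\frac12|\mathbb EX-\mathbb EY|^2$. If $d=1$ and $\varepsilon=0$, the plan matches order statistics, so $D_n=\frac1{2n}\sum_i(\mathbb EX_{(i)}-\mathbb EY_{(i)})^2$.

($\Rightarrow$) Let $n\ge2$. Consider the batches $(x,0,\dots,0)$ and $(y,0,\dots,0)$. The value of $\Phi$ between their empirical measures is $f(x\cdot y)$, where

$$f(r)=\max_{0\le m\le1/n}\{mr-\varepsilon I(m)\}.$$

Here $I(m)$ is the mutual information of the $2\times2$ table with both margins $(1/n,1-1/n)$ and first entry $m$. Note that $f(0)=0$, and put $F(r)=f(r)+f(-r)$.

Take $\sigma=\sum_ia_i(\delta_{x_i}+\delta_{-x_i}-2\delta_0)$, scaled so that its positive and negative parts $\sigma^\pm$ are probability measures. Let $q=(1-t)\delta_0+t\sigma^+$ and $p=(1-t)\delta_0+t\sigma^-$. Viewing $\Phi$ as a function of two batches, we have as $t\downarrow0$

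$$D_n(q)=\tfrac12\iint\Phi\ d(q^{\otimes n}-p^{\otimes n})\,d(q^{\otimes n}-p^{\otimes n})=n^2t^2\sum_{i,j}a_ia_jF(x_i\cdot x_j)+O(t^3).$$

It suffices to make the last sum negative.

Suppose $\varepsilon>0$. Then $I$ is smooth near its interior zero $m=n^{-2}$, and $I(m)\ge c(m-n^{-2})^2$ by Pinsker's inequality. Hence $0<F(r)\le C\min(r^2,|r|)$ for $r\ne0$. For $x_1=se_1$ and $x_2=e_1/s$, the matrix $F(x_i\cdot x_j)$ has determinant at most $C^2s^{-2}-F(1)^2$. This is negative for large $s$.

Suppose $\varepsilon=0$ and $d\ge2$. Then $F(r)=|r|/n$. Unit vectors at angles $0,\frac\pi4,\frac\pi2,\frac{3\pi}4$ with alternating signs give a positive multiple of $1-\sqrt2$. ∎

### B.3 Proof of Theorem 3.3

We first establish stability and a uniform expansion of the loss. We then control critical points, construct a direction of negative curvature, and convert the curvature bound into a distance bound.

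**Lemma B.1 (Stability).** *Suppose $\|u-R_\nu v\|_\infty$ and $\|v-R_\mu u\|_\infty$ are at most $\delta\le1$. Then $r(x,y)=u(x)+v(y)+x\cdot y-\log\kappa_{\mu\nu}(x,y)$ satisfies $\|r\|_\infty\le C\delta$, and*

$$|J(u,v;\mu,\nu)-\Phi(\mu,\nu)|\le C\delta^2 .$$

*Proof.* Let $(u^*,v^*)$ be optimal. Contraction gives $\operatorname{osc}(u-u^*)\le2\delta+\theta\operatorname{osc}(v-v^*)$, and symmetrically. Both oscillations are therefore at most $2\delta/(1-\theta)$. Normalize so that $u^*(0)=u(0)$. Then $\|u-u^*\|_\infty\le C\delta$, and $\|v-v^*\|_\infty\le\delta+\|u-u^*\|_\infty$. Finally, $J-\Phi=\iint(e^r-1-r)\,\kappa_{\mu\nu}\,d\mu\,d\nu$. ∎

**Lemma B.2 (Expansion).** *Let $E=H^s(\mathbb B)$ for any integer $s>d/2+1$. The following hold uniformly on $\mathcal P(\mathbb B)^2$.*

*(a) $\Phi$ is smooth, and its derivative of each order is bounded as a multilinear form in the norm of $E^*$.*

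*(b) For independent empirical measures of size $n$,*

$$\mathbb E\,\Phi(\mu_n,\nu_n)=\Phi(\mu,\nu)-\tfrac1nB(\mu,\nu)+O(n^{-3/2}).$$

*(c) Along any segment of pairs $(\mu,\nu)$ parametrized by $[0,1]$, the $j$-th derivative of $\mathbb E\,\Phi(\mu_n,\nu_n)$ is bounded by a constant $C_j$ independent of $n$.*

*Proof.* (a) The Hilbert space $E$ is a Banach algebra. The map $x\mapsto\delta_x\in E^*$ is Lipschitz, so $\mathcal P(\mathbb B)$ is compact in $E^*$. The operator $K:E^*\to E$ is compact because its kernel is smooth.

The map $(u,\mu,\nu)\mapsto R_\nu R_\mu u$ is therefore smooth near each solution, with values in $E/\mathbb R$, where $u\in E/\mathbb R$ and $\mu,\nu$ range over mass-one elements of $E^*$. Its derivative $A$ in $u$ is compact. It is also a Markov operator with kernel at least $c_0$ with respect to $\mu$, so it strictly contracts oscillation. Thus $I-A$ is injective on $E/\mathbb R$, and invertible by the Fredholm alternative.

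The implicit function theorem gives a smooth local fixed point $u(\mu,\nu)$. For probability measures it is the optimal potential, by contraction. Hence $-\mu(u)-\nu(R_\mu u)$ is a smooth local extension of $\Phi$. Compactness of $\mathcal P(\mathbb B)^2$ gives the uniform bounds.

(b) Perturb $\mu$ in a mass-zero direction $\gamma$. Write $T=T_{\mu\nu}$ and $\zeta_\gamma(y)=\int\kappa_{\mu\nu}(x,y)\,d\gamma(x)$. Differentiating the optimality equations, with the normalization $\int\dot v\,d\nu=0$, gives

$$\dot u(x)=-\int\kappa_{\mu\nu}(x,y)\dot v(y)\,d\nu(y),\qquad (I-T^*T)\dot v=-\zeta_\gamma .$$

Consequently,

$$\partial_\mu^2\Phi[\gamma,\gamma]=-\int\dot u\,d\gamma=-\langle\zeta_\gamma,(I-T^*T)^{-1}\zeta_\gamma\rangle_{L^2(\nu)}.$$

For $\gamma=\delta_X-\mu$ with $X\sim\mu$, we have $\zeta_\gamma=\kappa_{\mu\nu}(X,\cdot)-1$ and $\mathbb E[\zeta_\gamma\otimes\zeta_\gamma]=T^*T$. So $\mathbb E\,\partial^2_\mu\Phi[\mu_n-\mu,\mu_n-\mu]=-B/n$. The same identity holds in $\nu$.

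Now expand $\Phi(\mu_n,\nu_n)$ to second order. The linear and mixed terms have mean zero, and the two pure quadratic terms each contribute $-B/(2n)$. The remainder has mean $O(n^{-3/2})$ by (a), since averages of bounded, centered, independent Hilbert space vectors have third moment $O(n^{-3/2})$.

(c) The expectation is an integral against a product of $2n$ measures, each affine in the parameter. Its $j$-th derivative is a sum of at most $(2n)^j$ terms. In each term, $j$ distinct factors are replaced by mass-zero measures of variation at most $2$. We may thus replace the integrand by its mixed difference in those $j$ variables. Changing one variable moves an empirical measure by $O(1/n)$ in $E^*$, so (a) bounds this difference by $C_jn^{-j}$. ∎

We will repeatedly use the Landau–Kolmogorov interpolation inequality. On a fixed interval or convex body, it states that $\|G\|_{C^i}\le C\|G\|_\infty^{1-i/j}\|G\|_{C^j}^{i/j}$ for $i<j$. Taking $j$ large shows that

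$$\|G_n\|_\infty=\tilde O(n^{-a})\ \text{ and }\ \|G_n\|_{C^j}\le C_j\ \text{ for all }j\quad\Longrightarrow\quad\|G_n\|_{C^i}=\tilde O(n^{-a})\ \text{ for all }i. \tag{1}$$

Lem. B.2(b) gives

$$D_n(q)=S(q)+\tfrac1n\big[B(q,p)-\tfrac12B(q,q)-\tfrac12B(p,p)\big]+O(n^{-3/2}). \tag{2}$$

By (1), for any segment $(q_t)_{t\in[0,1]}$ in $\mathcal P(\mathbb B)$,

$$\big\|t\mapsto D_n(q_t)-S(q_t)\big\|_{C^2}=\tilde O(1/n). \tag{3}$$

**Lemma B.3 (Moment comparison).** *If $\mu\in\mathcal P(\mathbb B)$ and $\|\alpha(\mu-p)\|_K\le n^{-1/4}$, then $W_1(\mu,p)\le C\ell_n$.*

*Proof.* Let $f$ be $1$-Lipschitz with $f(0)=0$. The function $f/\alpha=f\,K(\alpha p)$ is bounded and Lipschitz on a cube containing $\mathbb B$, uniformly in $f$. Jackson's theorem gives a polynomial $P=\sum c_\beta x^\beta$ of degree at most $m$ within $C/m$ of it on the cube. Since $P$ is bounded there, $\sum c_\beta^2\le C^m$. By Cauchy–Schwarz,

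$$\Big|\int f\,d(\mu-p)\Big|\le C/m+C^m\sqrt{m!}\;n^{-1/4}.$$

Choose $m=\lfloor1/(4\ell_n)\rfloor$. Then $m!\le n^{1/4}$ and $C^m=n^{o(1)}$. ∎

**Lemma B.4 (Critical points).** *Let $q$ be critical for $D_n$.*

*(a) Some optimal pair $(u,v)$ for $(q,p)$ satisfies $u-w_q=\tilde O(1/n)$, $q$-almost everywhere.*

*(b) $\|\alpha_q-\alpha\|_\infty+\|\alpha(q-p)\|_K=\tilde O(n^{-1/2})$.*

*Proof.* (a) Let $\psi(x)$ be the derivative of $D_n$ at $q$ in the direction $\delta_x-q$. Then $\psi\ge0$ on $\Omega$ and $\int\psi\,dq=0$, so $\psi=0$ $q$-almost everywhere. Normalize $u$ by $\int(u-w_q)\,dq=0$. The corresponding derivative of $S$ is then $(u-w_q)(x)$, and (3) gives the claim.

(b) Convexity of $S$, criticality and (3) give $S(q)\le-S'(q)[p-q]\le\tilde O(1/n)$. As in Séjourné et al. (2019), the bound $\Phi(q,p)\le J(w_q,w_p;q,p)$ rearranges to

$$S(q)\ge1-\int K(\alpha_qq)\,\alpha\,dp=\tfrac12\|\alpha_qq-\alpha p\|_K^2 .$$

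Since $1/\alpha_q-1/\alpha=K(\alpha_qq-\alpha p)$, this bounds $\|\alpha_q-\alpha\|_\infty$. To finish, write $\alpha(q-p)=(\alpha_qq-\alpha p)+(\alpha-\alpha_q)q$. ∎

From now on let $N=\lceil3/\ell_n\rceil$. Since $N!=n^{3-o(1)}$, the degree-$N$ Taylor polynomial of $x\mapsto e^{x\cdot y}$ has error at most $n^{-2}$ for $x,y\in\mathbb B$. Define

$$\Delta(q)=\min_{\deg P\le N}\int|\alpha-P|\,dq .$$

**Proposition B.5 (Negative curvature).** *If $q$ is critical for $D_n$, there is a signed measure $\tau$ of mass zero with $|\tau|\le q$ such that, for all $|t|\le1$,*

$$\frac{d^2}{dt^2}D_n(q+t\tau)\le-\frac{c\,\Delta(q)^2}{n}+\tilde O(n^{-3/2}).$$

*Proof.* **Step 1: the direction.** By $L^1$–$L^\infty$ duality, there is $g$ with $|g|\le1$ such that $\int g\alpha\,dq=\Delta(q)$ and $\int gP\,dq=0$ whenever $\deg P\le N$. In particular, $|K(gq)|\le n^{-2}$ on $\mathbb B$.

The measure $\tau_0=(g/\alpha_q)\,q$ has mass

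$$\int g\,K(\alpha_qq)\,dq=\int K(gq)\,\alpha_q\,dq=O(n^{-2}).$$

Set $\tau=c_1(\tau_0-\tau_0(\mathbb B)\,q)$, with a constant $c_1>0$ small enough that $|\tau|\le q$. Then

$$\|K(\alpha_q\tau)\|_\infty+\|\alpha_q\tau\|_K^2=O(n^{-2}). \tag{4}$$

Using Lem. B.4(b) and $\int\alpha_q\,d\tau=K(\alpha_q\tau)(0)$, we also get

$$\int\alpha\,d\tau=\tilde O(n^{-1/2}),\qquad\int\alpha^2d\tau=c_1\Delta(q)+\tilde O(n^{-1/2}). \tag{5}$$

Write $q_t=q+t\tau\in\mathcal P(\Omega)$. By (4) and Lems. B.3 and B.4,

$$\|\alpha(q_t-p)\|_K=\tilde O(n^{-1/2}),\qquad W_1(q_t,p)\le C\ell_n. \tag{6}$$

**Step 2: the population loss is almost affine.** By (4), the pair $(w_q,w_q)$ solves the optimality equations for $(q_t,q_t)$ up to $O(n^{-2})$. Its dual value is an affine function of $t$ plus $t^2\|\alpha_q\tau\|_K^2=O(n^{-2})$.

Let $(u,v)$ be the pair from Lem. B.4(a). Since $|\tau|\le q$, that lemma and (4) give $K(e^u\tau)=\tilde O(1/n)$. So $(u,v)$ solves the equations for $(q_t,p)$ up to $\tilde O(1/n)$. Its dual value is affine in $t$.

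Applying Lem. B.1 to both pairs gives an affine function $a(t)$ with bounded coefficients such that

$$S(q_t)=a(t)+\tilde O(n^{-2}). \tag{7}$$

**Step 3: the correction depends on covariances.** Write $\kappa(x,y)=\langle\phi_x,\phi_y\rangle$, where $\phi_x=\alpha(x)(x^\beta/\sqrt{\beta!})_\beta\in\ell^2$. The mean $\bar\phi=\int\phi_x\,dp$ satisfies $\langle\phi_x,\bar\phi\rangle=1=\|\bar\phi\|^2$. Hence $\kappa(x,y)-1=\langle\chi_x,\chi_y\rangle$ with $\chi_x=\phi_x-\bar\phi$.

Put $\Sigma_\mu=\int\chi_x\otimes\chi_x\,d\mu$ and $\Sigma=\Sigma_p$. Then $\Sigma\succeq0$ and $\|\Sigma\|=\|T_{pp}\|\le\rho$. Since $\chi$ is bounded and Lipschitz, (6) gives $\|\Sigma_{q_t}-\Sigma\|_{\rm HS}\le C\ell_n$.

Let $\mu,\nu\in\{p,q_t\}$. By (6), the pair $(w_p,w_p)$ solves the equations for $(\mu,\nu)$ up to $\tilde O(n^{-1/2})$. Lem. B.1 gives $\|\kappa_{\mu\nu}-\kappa\|_\infty=\tilde O(n^{-1/2})$. So $T_{\mu\nu}$ is within this Hilbert–Schmidt distance of the operator $\tilde T$ with kernel $\kappa-1$, which satisfies $\operatorname{tr}[(\tilde T^*\tilde T)^j]=\operatorname{tr}[(\Sigma_\mu\Sigma_\nu)^j]$.

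The series defining $B$ is Lipschitz in Hilbert–Schmidt norm on bounded sets of operators with operator norm at most $(1+\rho)/2$. Therefore (2) and (7) yield

$$D_n(q_t)=a(t)+\tfrac1n\Gamma(\Sigma_q+t\Sigma_\tau)+\tilde O(n^{-3/2}), \tag{8}$$

where

$$\Gamma(A)=\sum_{j\ge1}\operatorname{tr}\big[(A\Sigma)^j-\tfrac12A^{2j}-\tfrac12\Sigma^{2j}\big].$$

This series converges uniformly on a complex Hilbert–Schmidt ball around $\Sigma$. Thus $\Gamma$ is analytic, with bounded derivatives of each order on a smaller ball.

**Step 4: concavity.** For self-adjoint $Z$, put $m_{kl}=\operatorname{tr}(Z\Sigma^kZ\Sigma^l)\ge0$. Along $A=\Sigma+tZ$, the second derivatives at $t=0$ are

$$\frac{d^2}{dt^2}\operatorname{tr}[(A\Sigma)^j]=j\sum_{\substack{k+l=2j-2\\k,l\text{ odd}}}m_{kl},\qquad\frac{d^2}{dt^2}\,\tfrac12\operatorname{tr}A^{2j}=j\sum_{k+l=2j-2}m_{kl}.$$

Their difference is nonpositive for every $j$, and equals $-\|Z\|_{\rm HS}^2$ for $j=1$. By continuity, $\Gamma''(A)[Z,Z]\le-\frac12\|Z\|^2_{\rm HS}$ for self-adjoint $A$ near $\Sigma$.

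By Lem. B.2(c) and (1), we may differentiate (8) twice without changing its error term. Hence

$$\frac{d^2}{dt^2}D_n(q_t)\le-\frac{\|\Sigma_\tau\|_{\rm HS}^2}{2n}+\tilde O(n^{-3/2}).$$

Finally, (5) gives

$$\langle\chi_0,\Sigma_\tau\chi_0\rangle=\int\big(\alpha(0)\alpha(x)-1\big)^2d\tau(x)=c_1\alpha(0)^2\Delta(q)+\tilde O(n^{-1/2}).$$

So $\Delta(q)^2\le C\|\Sigma_\tau\|^2_{\rm HS}+\tilde O(1/n)$, which completes the proof. ∎

The next lemma uses two published facts about a nonzero real polynomial $H$ of degree at most $m$. Here $|A|$ denotes Lebesgue measure.

- **Remez inequality** (Brudnyi & Ganzburg, 1973). If $A\subset\mathbb B$ has positive measure, then $\sup_{\mathbb B}|H|\le(4d|\mathbb B|/|A|)^m\sup_A|H|$.
- **Tube bound** (Wongkew, 1993). The $r$-neighborhood of $\{H=0\}\cap\mathbb B$ has volume at most $C\sum_{j=1}^d(mr)^j$, where $C$ depends only on $\mathbb B$.

**Lemma B.6 (Polynomial fits force concentration).** *There is $c>0$ with the following property. For each $\eta\in(0,1)$ and all large $n$, every $q\in\mathcal P(\mathbb B)$ with $\Delta(q)\le n^{-2\eta}$ satisfies $W_1(q,p)\ge c\,\ell_n$.*

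*Proof.* Let $M=1/\alpha=K(\alpha p)$. The function $z\mapsto M(ze_1)$ is entire of exponential type. Its logarithm is strictly convex on $\mathbb R$, because $y_1$ is not $p$-almost surely constant. It is therefore not of the form $e^{a+bz}$, and by Hadamard's theorem it has a complex zero $z_*$.

Let $M_N$ be the degree-$N$ Taylor polynomial of $M$. Then $|M-M_N|\le Cn^{-2}$ on $\mathbb B$. By Hurwitz's theorem, $M_N(z_Ne_1)=0$ for some $z_N\to z_*$.

Let $P$ attain $\Delta(q)$, and put $H=1-PM_N$. This polynomial has degree at most $2N$, and $H(z_Ne_1)=1$. Bernstein's growth estimate for polynomials bounded on an interval gives

$$\sup_{\mathbb B}|H|\ge C^{-N}.$$

By Markov's inequality, $|\alpha-P|\le n^{-\eta}$ outside a set of $q$-measure at most $n^{-\eta}$. Wherever this holds, $P$ is bounded and $H=M(\alpha-P)+P(M-M_N)$ is $O(n^{-\eta})$. So for $\delta=C_0n^{-\eta}$, the set $A=\{x\in\mathbb B:|H(x)|\le\delta\}$ has $q(A)\ge1-n^{-\eta}$. The Remez inequality gives

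$$|A|\le C\,n^{-\eta/(2N)}=(\log n)^{-\eta/6+o(1)}\longrightarrow0 .$$

By the intermediate value theorem, a point of $\mathbb B\setminus A$ within distance $r$ of $A$ is within distance $r$ of $\{H^2=\delta^2\}\cap\mathbb B$. The polynomial $H^2-\delta^2$ is nonzero and has degree at most $4N$. With $r=c_2/N$ and $c_2\le1$, the tube bound gives

$$|\{x\in\mathbb B:\operatorname{dist}(x,A)<r\}|\le Cc_2+o(1).$$

Since $p$ is absolutely continuous, we can fix $c_2>0$, independently of $\eta$, so that this set has $p$-measure at most $\frac12$ for large $n$. Testing against the $1$-Lipschitz function $\min(\operatorname{dist}(\cdot,A),r)$ gives $W_1(q,p)\ge r(\frac12-n^{-\eta})$. ∎

*Proof of Theorem 3.3.* (a) This follows from Lems. B.3 and B.4(b).

(b) A local minimizer $q$ is critical, and $t\mapsto D_n(q+t\tau)$ has nonnegative second derivative at $0$. Prop. B.5 forces $\Delta(q)=\tilde O(n^{-1/4})$. Apply Lem. B.6 with $\eta=1/10$.

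(c) Equation (2) and $S\ge0$ give $D_n\ge-C/n$. Conversely, fix $\eta\in(0,1/8)$. Since $W_1(p,p)=0$, Lem. B.6 shows that $\Delta(p)>n^{-2\eta}$ for large $n$. Prop. B.5 at the critical point $p$ then provides $\tau$ with

$$\frac{d^2}{dt^2}D_n(p+t\tau)\le-c\,n^{-1-4\eta}\qquad(|t|\le1). \tag{9}$$

The value and the first derivative vanish at $t=0$, so $D_n(p+\tau)\le-\frac c2n^{-1-4\eta}$. Since $\eta$ is arbitrarily small, (c) follows. ∎

### B.4 Proof of Theorem 3.4

(a) Fix $r\in\mathcal P(\mathbb B)$, and define

$$h_n(x,y)=(D_n-S)''(r)[\delta_x-r,\ \delta_y-r].$$

Apply (3) to the segments from $r$ to $\delta_x$, to $\delta_y$, and to $(\delta_x+\delta_y)/2$. Polarization gives $\|h_n\|_\infty=\tilde O(1/n)$, uniformly in $r$.

We claim that $\|h_n\|_{C^j(\mathbb B^2)}\le C_j$ for every $j$. Choose $s$ in Lem. B.2 so large that $x\mapsto\delta_x\in E^*$ is $C^j$. The contribution of $S$ is then controlled by Lem. B.2(a). As in Lem. B.2(c), the contribution of $D_n$ is a sum of $O(n^2)$ averaged second differences of $\Phi$, with steps $(\delta_x-\delta_z)/n$ and $(\delta_y-\delta_{z'})/n$. Each difference is $n^{-2}$ times an average of $\Phi''[\delta_x-\delta_z,\delta_y-\delta_{z'}]$ over base points that are $C^j$ in $(x,y)$. Its $C^j$ norm is therefore $O(n^{-2})$, which proves the claim.

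By (1), $\|h_n\|_{C^j}=\tilde O(1/n)$ for every $j$. In particular, this bounds the norm of $h_n$ in $H^{d+1}(\mathbb B)\otimes H^{d+1}(\mathbb B)$.

Let $\tau$ be a difference of two measures in $\mathcal P(\mathbb B)$. We have $\mathcal E(\tau)=c_d\int|\hat\tau(\xi)|^2|\xi|^{-d-1}d\xi$ (Székely & Rizzo, 2013). Hence $\|\tau\|^2_{H^{d+1}(\mathbb B)^*}\le C\mathcal E(\tau)$, and

$$\big|(D_n-S)''(r)[\tau,\tau]\big|=\Big|\iint h_n\,d\tau\,d\tau\Big|\le\tilde O(1/n)\,\mathcal E(\tau).$$

Since $S$ is convex, for $\lambda\ge n^{-1+\eta}$ and large $n$ we obtain

$$L''(r)[\tau,\tau]\ge\big(2\lambda-\tilde O(1/n)\big)\mathcal E(\tau)\ge\lambda\,\mathcal E(\tau).$$

Thus $L$ is strictly convex. Its derivative vanishes at $p$, so $p$ is its only critical point. The first variation of $L$ is locally Lipschitz in $x$. If the velocity field vanishes identically, the first variation is therefore constant, so $q$ is critical and $q=p$.

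(b) Use (9) with its exponent $4\eta$ replaced by a positive number smaller than both the present $\eta$ and $1/2$. Along $p+t\tau$, the penalty adds $2\lambda\mathcal E(\tau)\le Cn^{-1-\eta}$ to the second derivative. The sum remains negative for large $n$, so $p$ is not a local minimizer. ∎
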